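# Inferring Program Extensions Efficiently: A Conditional Treewidth Dichotomy for Definable Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an extension of a deterministic imperative program can be learned from positive traces with polynomial time and data. We give an algorithm that places no restriction on the control flow of the target. It requires that guards see a bounded view of the store, that the data flow of the language be definable in monadic second-order logic (MSO), and that the data-flow graphs of the traces have bounded treewidth. Given a length bound $\ell$, its output is fixed and correct on all traces of length at most $\ell$ once the sample contains a characteristic set. This set has size polynomial in $\ell$, the number of program locations, and the number of scalar values. Without a length bound, the algorithm identifies an extension in the limit. The output is a controller that consults the history of the run. Unless P = NP, the same guarantee is unattainable with program automata as output, even for one stack. Assuming pseudorandom generators of constant locality and polynomial stretch, we prove a converse: the programs over an MSO-definable storage type are efficiently learnable in this sense if and only if its data-flow graphs have bounded treewidth.

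**Keywords:** Learning, Program Extensions, Traces, Characteristic Samples, Treewidth

## 1. Introduction

We ask which imperative programs can be inferred efficiently from example executions. An example shows an input store and the commands executed on it, while locations and guards stay hidden. The question goes back to Biermann (1972). It arises in programming by demonstration, in modeling opaque code, and in imitating algorithmic agents (Papazov et al., 2026).

**Efficient Inference of Extensions.** Manevich and Shoham (2018) argued that a learner can expect to see only successful runs. Its goal should therefore be an *extension*, which agrees with the target on valid inputs and is unconstrained elsewhere. Their algorithm recognizes locations by the commands that can follow them, and takes exponential time in the worst case. If efficiency is ignored, enumeration identifies an extension of every program. The substantial question is when polynomial time and data suffice.

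**Control Flow and Data Flow.** Efficient inference of finite automata rests on recombination: a prefix of one example and a suffix of another form a new experiment. For programs this fails, because the suffix reads what the prefix wrote. We measure this obstacle by a graph that joins consecutive steps of a run, and consecutive accesses to the same piece of memory. If the graph decomposes along cuts of at most $w$ edges, recombination can be restored, whatever the control flow. Over storage that permits arbitrarily wide graphs, a program can reject every useful recombination.

We make the following contributions. A program has size $n$ if the larger of its number of locations and its number of scalar values is $n$.

- For every definable semantics (Definition 3) and fixed width $w$, we give a polynomial-time learner that uses positive traces only. For every deterministic target and length bound $\ell$, a characteristic sample of total length $O_w(n^{O(w)}\ell^2)$ makes it correct on all traces of width at most $w$ and length at most $\ell$. The target may be partial, and needs neither distinguishable locations nor strong determinism (Theorem 14).
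- Assuming local pseudorandom generators of polynomial stretch, we show that the programs over a definable storage type are efficiently learnable exactly when its width is bounded (Theorem 20). Under the same assumption, the exponent $O(w)$ is optimal up to a constant factor (Theorem 21).
- Our learner outputs a polynomial-time controller that keeps the history of the run. Unless P = NP, no learner with the same guarantee outputs program automata, even for one stack (Theorem 22).

**Outline.** Section 2 states the problem. Section 3 defines width and derives a rank bound. Section 4 infers a linear model of the traces, and Section 5 turns it into a controller. Section 6 proves the lower bounds. Section 7 reviews earlier work.

## 2. Programs and Problem Statement

We use the program automata of Manevich and Shoham (2018), and make explicit what a guard can see.

**Definition 1 (Program)** *A* semantics *consists of a set of stores, some of which are input stores; a finite set $\mathsf{Cmd}$ of partial functions on stores; and a map $\mathit{view}$ from stores to a finite set $\mathsf{View}$. A* guard *is a subset of $\mathsf{View}$. A* program*, or* program automaton*, has a finite set $Q$ of locations, distinct initial and final locations $q_0,q_F$, and transitions $q\xrightarrow{g/c}q'$, none leaving $q_F$. All programs are deterministic: distinct transitions leaving a location have disjoint guards.*

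An *execution* of length $m\ge1$ is a pair $(s_0,c_1\cdots c_m)$ in which $s_0$ is an input store and every $s_i=c_i(s_{i-1})$ is defined. Step $i$ has the *label*
$$\lambda_i=(\mathit{view}(s_{i-1}),c_i)\in\Lambda\stackrel{\text{def}}{=}\mathsf{View}\times\mathsf{Cmd},$$
and $\lambda_1\cdots\lambda_m$ is the *word* of the execution.

A program $P$ defines a partial deterministic finite automaton (DFA) $A_P$ over $\Lambda$. It starts in $q_0$, accepts in $q_F$, and moves from $q$ to $q'$ on $(v,c)$ when $q\xrightarrow{g/c}q'$ and $v\in g$. The set $\mathsf{Traces}(P)$ consists of the executions whose words $A_P$ accepts.

Each semantics has a parameter $V\ge2$, the number of values of a scalar. We assume that $\Lambda$ can be listed in time $V^{O(1)}$. The *size* of $P$ is $n=\max(|Q|,V)$. We write $[V]=\{1,\dots,V\}$.

**Definition 2 (Diagram)** *Fix a finite set of colors, independent of $V$, one of which is called* control*. A* diagram *has vertices $1,\dots,m$, called steps, labeled by elements of $\Lambda$. Its control edges are the pairs $(i,i+1)$. It may also have* data edges *$(i,j)$, $i<j$, of other colors. No step has two incoming or two outgoing edges of the same color.*

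A semantics comes with a polynomial-time interpreter, which maps each execution to a diagram labeled by its word. The diagrams obtained in this way are *feasible*. Feasibility is a property of the language and does not depend on the target.

Recall that MSO extends first-order logic by quantification over sets of vertices. In particular, it expresses reachability.

**Definition 3 (Definable Semantics)** *A semantics is* definable *if there are a constant $e$, a finite set of* shapes*, and an MSO sentence $\varphi$, all independent of $V$, with the following property. For every $V$, there are a map from labels to shapes and maps $\mathit{out}_\gamma,\mathit{in}_\gamma:\Lambda\to[V]^e$ for each color $\gamma$, such that a diagram is feasible exactly when*

1. *$\mathit{out}_\gamma(\lambda_i)=\mathit{in}_\gamma(\lambda_j)$ for every edge $(i,j)$ of color $\gamma$; and*
2. *the diagram satisfies $\varphi$ after its labels are replaced by their shapes.*

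Thus values travel along edges, and the wiring obeys a fixed logical rule. Our algorithm uses only the interpreter. The sentence $\varphi$ appears only in the analysis.

**Definition 4 (Storage Type)** *A* storage type *is a finite set $\mathsf{Mv}$ of moves and a polynomial-time partial function $\mathit{addr}:\mathsf{Mv}^*\rightharpoonup\mathbb N$ with a nonempty prefix-closed domain. A store consists of the sequence $u$ of moves made so far, initially empty, and a value in $[V]$ for each cell. Its view is the value of cell $\mathit{addr}(u)$. The command $(v,a)$ writes $v$ to that cell and appends $a$ to $u$, provided that $\mathit{addr}(ua)$ is defined. A data edge joins each step to the next step at the same cell.*

The input is the initial content of the cells. A trace lists only the cells that it visits, since otherwise a teacher could write the target's code into unused memory.

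A storage type is *definable* if its feasible diagrams, with each label replaced by its move, form an MSO-definable set. It then satisfies Definition 3: the shape is the move, and a data edge equates the value written with the value next read.

**Example 1** *An input stream with one stack has three moves: `next` goes to a fresh stream cell, `push` goes to a fresh cell placed on the stack, and `pop` goes to the top cell and removes it from the stack. This type is definable, because the matching of pushes with pops is characterized by being well nested. Several stacks, queues, and the Turing tape are definable in the same manner.*

**The Jminor Semantics.** Manevich and Shoham work with a Java-like language, Jminor. The following variant is definable. Fix finitely many variables and fields, each of sort *pointer*, *scalar*, or *key*. Scalars range over $[V]$ and admit any fixed set of polynomial-time operations. Keys are unbounded integers that can only be copied and compared. The commands are `x=y`, `x=y.f`, `x.f=y`, `x=null`, `x=new`, and assignments of scalar constants and operations. A new object has null pointers, scalars equal to 1, and keys copied from a designated variable.

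An object is *held* when a variable points to it. For the variables and the fields of held objects, the view gives the scalar values, the relative order of the keys, and which pointers are null. It also tells which pointer variables are equal. For each object, a data edge joins every step at which it is held to the next such step. The color of the edge names the first variable holding the object at each end.

Control edges carry the scalar variables, and data edges carry the scalar fields of their object. A shape forgets the scalars, except for which of them equal 1 and whether the command is defined. Identity of objects is generated by data edges and variable equalities, so it is MSO-definable. The sentence $\varphi$ states that:

1. Data edges join exactly the consecutive occurrences of each object, with the proper colors.
2. Each command is defined and has its proper effect on pointer variables, and `new` yields a properly initialized object with no earlier occurrence.
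3. Between two writes to a pointer field, all loads and nullness observations agree with each other and with the preceding write or allocation, if any. An initial field value is never an object created by `new`.
4. After copies of a key are identified, the observed comparisons contain no cycle with a strict inequality.

These conditions are necessary. For sufficiency, create an input object for each object not introduced by `new`, and one spare object as the target of non-null fields that are never loaded. Give initial pointers and scalars their observed values, and choose keys by a linear extension of the order in (4). Induction on the steps shows that this input produces the diagram.

### 2.1. The Learning Problem

**Definition 5 (Controller)** *A* controller *receives the word of the steps taken so far and the current view, and either halts or names the next command. It is evaluated in time polynomial in its description and its input. It* reproduces *$(s_0,\overline c)$ if, started on $s_0$, it issues exactly $\overline c$ and halts. It* extends *$P$ if it reproduces every trace of $P$.*

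Even with one stack, the shortest trace can be exponentially long in $n$. We therefore measure data relative to a length bound, called the *horizon*.

**Definition 6 (Efficient Learning)** *A learner maps $V$, a horizon $\ell$, and a finite set $S$ of traces to a controller. A finite set $C\subseteq\mathsf{Traces}(P)$ is a* characteristic sample *for $P$ and $\ell$ if all finite $S$ with $C\subseteq S\subseteq\mathsf{Traces}(P)$ yield the same controller, and this controller reproduces every trace of $P$ of length at most $\ell$.*

*A class of programs is* efficiently learnable *if some deterministic learner runs in time polynomial in $V$, $\ell$, and the size of $S$, and has, for all $P$ in the class and all $\ell$, a characteristic sample of total length polynomial in $n$ and $\ell$.*

This adapts identification from polynomial time and data (Gold, 1978; de la Higuera, 1997) to extensions. Traces in $C$ may be longer than $\ell$. The class of all programs over a storage type includes every value of $V$.

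## 3. A Class of Traces

In this section and the next two, we fix a definable semantics and an integer $w\ge1$. The letter $\kappa$ denotes constants that depend only on these.

### 3.1. Width

**Definition 7 (Width)** *A diagram has* width at most $w$ *if its steps can be placed at the leaves of a binary tree so that, for each node, at most $w$ edges join the steps below it to the other steps. The width of a trace is that of its diagram.*

This is carving width (Seymour and Thomas, 1994). Diagrams have bounded degree, so a set of diagrams has bounded width exactly when it has bounded treewidth (Bienstock, 1990).

**Example 2** *Suppose that each object is held during a single interval, as when searching or reversing an acyclic list, or descending a search tree. Adding the steps in time order then gives bounded width. With one stack, diagrams are outerplanar and have treewidth at most 2, although the trace words need not form a regular language. Width is also bounded for several stacks with boundedly many phases (Madhusudan and Parlato, 2011). It is bounded for one tape with boundedly many reversals, by adding the steps in the order of their cells. An unrestricted tape, a queue, or two stacks allow repeated sweeps, which create arbitrarily large grid minors.*

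We write decompositions as terms. A *port* is a color together with a direction, in or out. An *atom* is a labeled vertex with a set of at most $w$ ports, in a fixed order. A *fragment* is a collection of atoms in which some out-ports are joined to in-ports of the same color, and the remaining *free* ports are ordered. Its *type* is the list of its free ports.

An *operation* $\sigma$ specifies two operand types and a matching, possibly empty, between complementary free ports of the two operands. It joins the matched ports and lists the remaining ones, those of the first operand first. The operands and the result must each have at most $w$ free ports, so there are at most $\kappa$ operations.

A *term* is a binary tree with atoms at the leaves and operations at the inner nodes. A well-typed term denotes a fragment. It is *closed* if that fragment has no free ports. A diagram has width at most $w$ exactly when it is denoted, up to isomorphism, by a closed term. A *context* $y$ is a term with one hole $\Box$, and $y[t]$ is the result of filling the hole with $t$.

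**Lemma 8** *A diagram $D$ with $m$ steps has at most $2m^w$ sets of steps with at most $w$ boundary edges. In polynomial time, one can decide whether $D$ has width at most $w$ and, if so, compute a term $\mathsf{Parse}(D)$ denoting it.*

**Proof** A set of steps is determined by its boundary control edges and by whether it contains step 1. This gives the bound. Process the sets with at most $w$ boundary edges by increasing size, marking a set if it is a singleton or a disjoint union of two marked sets. The width is at most $w$ exactly when the full set is marked, and the recorded unions give a term. ■

### 3.2. Summaries

Let $B$ be a partial DFA over $\Lambda$ with $|B|$ states. Call an atom *first* if it has no control in-port, and *last* if it has no control out-port.

A fragment has *$B$-runs* only if it has no control cycle, at most one first atom, and at most one last atom. In that case, a $B$-run assigns to each atom a transition of $B$ that reads its label. States must agree along control edges. The transition of a first atom must start in the initial state, and that of a last atom must end in an accepting state.

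The *summary* of a run records:

- the type of the fragment;
- the state at each free control port; and
- the two ends of each maximal control path, each end being a free port or one of the marks "first" and "last".

**Lemma 9**

1. *There are at most $\kappa|B|^w$ summaries.*
2. *Each operation $\sigma$ has an efficiently computable partial function $\hat\sigma$ on pairs of summaries with the following property. The runs on $\sigma(u,v)$ are exactly the unions of a run on $u$ and a run on $v$ whose summaries $z,z'$ lie in the domain of $\hat\sigma$. Such a union has summary $\hat\sigma(z,z')$.*
3. *A closed term has a run exactly when its control edges form one path through all atoms and $B$ accepts the word along that path. The run is then unique.*

**Proof** A summary consists of at most $w$ states and bounded further information, which gives (1).

A run restricts to runs on both operands. Conversely, a union of runs is a run when the types fit, the states agree on the new control edges, no control cycle is closed, and neither mark occurs twice. The two summaries determine these conditions and the new summary. This gives (2).

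In a closed fragment without control cycles, every maximal control path begins at a first atom. A run therefore forces a single path, and (3) follows from the determinism of $B$. ■

### 3.3. The Rank of a Set of Traces

For a set $S$ of traces, let $f_S(t)=1$ if $t$ is a closed term denoting the diagram of a trace in $S$, and let $f_S(t)=0$ for every other term. Write $f_P$ for $f_{\mathsf{Traces}(P)}$. The *rank* of such a function $f$ is the rank over $\mathbb F_2$ of the matrix $(f(y[t]))_{t,y}$, whose rows are terms and whose columns are contexts.

**Theorem 10** *For every program $P$, the rank of $f_P$ is at most $\kappa V^{ew}|Q|^w$. For every finite set $S$ of traces of length at most $m$, the rank of $f_S$ is at most $\kappa|S|m^w$.*

**Proof** A diagram belongs to a trace of $P$ exactly when it is feasible and $A_P$ accepts its word. We treat the two conditions separately.

We use the recognizability theorem of Courcelle (1990) in the following form. For a fixed MSO sentence, the shape-labeled fragments with at most $w$ free ports fall into finitely many classes. Fragments in one class have the same type, and exchanging them inside a closed term preserves the truth of the sentence. Apply this to the sentence "the graph is a diagram and satisfies $\varphi$".

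For a well-typed term $t$, let $\theta(t)$ record this class, whether all edges inside $t$ satisfy condition (1) of Definition 3, and the values in $[V]^e$ at the free ports. Then $\theta$ takes at most $\kappa V^{ew}$ values. Whether $y[t]$ denotes a feasible diagram is a function $E(y,\theta(t))\in\{0,1\}$.

Let $N_t(z)$ count the $A_P$-runs on $t$ with summary $z$. By Lemma 9(2) and induction on $y$, the number of extensions of such a run to $y[t]$ is a number $M_y(z)$ that depends only on $y$ and $z$. Lemma 9(3) gives
$$f_P(y[t])=\sum_z N_t(z)\,E(y,\theta(t))\,M_y(z).$$
Modulo 2, every row is thus a linear combination of the vectors $y\mapsto E(y,\theta)M_y(z)$. There are at most $\kappa V^{ew}|Q|^w$ of them. Rows of ill-typed terms are zero.

For $f_S$, the row of a well-typed term depends only on the fragment it denotes. If the row is nonzero, that fragment is induced by a set of steps with at most $w$ boundary edges in a diagram from $S$. By Lemma 8, there are at most $2|S|m^w$ such sets, each with at most $w!$ orders of its free ports. ■

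The use of rank matters. Control may enter a fragment several times, so a deterministic description of the fragment must record functions from $Q$ to $Q$. There can be exponentially many such descriptions, but their linear span is small.

## 4. Control-flow Inference

We represent control flow and feasibility together by a *multiplicity tree automaton* $H$. It has a dimension $r$, a vector $\mu(a)\in\mathbb F_2^r$ for each atom $a$, and a bilinear map $B_\sigma$ for each operation. We set
$$\mu(\sigma(u,v))=B_\sigma(\mu(u),\mu(v)),$$
and let $H(t)$ be the first coordinate of $\mu(t)$. For $r=0$, we set $H=0$.

### 4.1. From Tables to Automata

The construction below is a variant of those of Habrard and Oncina (2006) and Marušić and Worrell (2015). We include it because we need to bound the sizes of the queried terms.

A *table* for $f$ consists of terms $x_1,\dots,x_r$ and contexts $y_1,\dots,y_r$, with $y_1=\Box$, such that the matrix $(f(y_i[x_j]))$ is invertible. In particular, $r$ is at most the rank of $f$. Put $\mathit{row}(t)=(f(y_i[t]))_{i\le r}$. The vectors $\mathit{row}(x_j)$ form a basis, so the table defines an automaton by
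$$\mu(a)=\mathit{row}(a),\qquad B_\sigma(\mathit{row}(x_j),\mathit{row}(x_k))=\mathit{row}(\sigma(x_j,x_k)).$$

**Lemma 11 (Refinement)** *Given a table with automaton $H$ and a term $t$ with $H(t)\ne f(t)$, a deterministic procedure $\mathsf{Refine}$ enlarges the table by one, using polynomial time and queries to $f$. This remains true when terms are stored with shared subterms. If all terms supplied to $\mathsf{Refine}$ have at most $\ell$ atoms, then each $x_j$ has at most $\ell$ atoms and each $y_j$ has at most $(j-1)\ell$.*

**Proof** If $r=0$, take $x_1=t$ and $y_1=\Box$.

Otherwise $\mu(t)\ne\mathit{row}(t)$. Scanning the subterms from the bottom up, find a minimal one on which $\mu$ and $\mathit{row}$ differ. It is not an atom, so it has the form $\sigma(u,v)$, where
$$\mu(u)=\mathit{row}(u)=\sum_j\alpha_j\mathit{row}(x_j),\qquad \mu(v)=\mathit{row}(v)=\sum_k\beta_k\mathit{row}(x_k).$$
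For some $i$, we have $f(y_i[\sigma(u,v)])\ne\sum_{j,k}\alpha_j\beta_k f(y_i[\sigma(x_j,x_k)])$. Hence one of two cases holds.

**Case 1:** $f(y_i[\sigma(u,v)])\ne\sum_j\alpha_jf(y_i[\sigma(x_j,v)])$. Add the term $u$ and the context $y_i[\sigma(\Box,v)]$.

**Case 2:** For some $j$, $f(y_i[\sigma(x_j,v)])\ne\sum_k\beta_kf(y_i[\sigma(x_j,x_k)])$. Add the term $v$ and the context $y_i[\sigma(x_j,\Box)]$.

In either case, subtracting the indicated combination of old rows from the new row leaves $(0,\dots,0,1)$. The enlarged matrix is therefore invertible. The new term is a subterm of $t$, and the new context adds at most $\ell$ atoms to an old one. Only the distinct subterms of $t$ need to be scanned. ■

### 4.2. Searching an Automaton

For $\ell\in\mathbb N\cup\{\infty\}$, let $W_\ell(H)$ be the set of words of length at most $\ell$ that are *spelled* by a closed term $t$ with $H(t)=1$. Here $t$ spells a word if its control edges form one path through all atoms, labeled by that word.

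**Lemma 12 (Search)** *Given $H$ and a partial DFA $B$, a deterministic polynomial-time procedure $\mathsf{Search}(H,B)$ finds a closed term $t$ with $H(t)=1$ that spells a word accepted by $B$, or returns $\bot$ if there is none. The term is returned with shared subterms.*

**Proof** We use the spanning technique of Seidl (1990). For each summary $z$, keep a list of terms that have a $B$-run with summary $z$. A term offered to a list is added only if its vector $\mu$ is outside the span of the vectors already there.

Offer each atom to the lists of its summaries. Then, for listed terms $u,v$ with summaries $z,z'$, offer $\sigma(u,v)$ to the list of $\hat\sigma(z,z')$ whenever this is defined. Continue until no list grows. Each list has at most $r$ entries, so this takes polynomial time.

By Lemma 9(2), bilinearity, and induction on $t$, the vector of every term $t$ with a run of summary $z$ lies in the span of list $z$. If a closed term with a run has first coordinate 1, then so does some listed closed term. Lemma 9(3) completes the proof. ■

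## 5. Controller Inference

Two difficulties remain. The automaton $H$ evaluates complete runs, whereas a controller must act on a prefix. Also, a positive sample seems unable to refute an automaton that accepts too much. Determinism resolves both.

**Controller Construction.** The controller $K(H,\ell)$ acts as follows on history $\rho$ and view $v$. If $\rho\in W_\ell(H)$, it halts. Otherwise it issues the first command $c$ such that $\rho\,(v,c)$ is a prefix of a word in $W_\ell(H)$, and halts if there is no such command. Each test is one call to $\mathsf{Search}$.

Two words *conflict* if one is a proper prefix of the other, or if they begin with $\rho\,(v,c)$ and $\rho\,(v,c')$ for some $c\ne c'$. The words that conflict with a given word $u$ are accepted by a partial DFA with $|u|+2$ states. Let $\mathsf{Conf}(u,\ell)$ be this DFA, restricted by a counter to length at most $\ell$ when $\ell$ is finite.

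**Lemma 13** *The words of two traces of a program never conflict. If the word of a trace belongs to $W_\ell(H)$ and conflicts with no member of $W_\ell(H)$, then $K(H,\ell)$ reproduces that trace.*

**Proof** A history determines the location of the program. The location and the view determine the command, and no transition leaves $q_F$. This proves the first claim.

For the second, follow the trace step by step. No proper prefix of its word is in $W_\ell(H)$. The true next command passes the controller's test, and any other command that passed would give a conflict. At the end of the trace, the history is in $W_\ell(H)$ and the controller halts. ■

The completions found by the controller need not be feasible, and need not match the actual input. They only have to agree on the next command. Consequently $H$ need not equal $f_P$. The algorithm in Figure 1 refines $H$ only when it rejects a sample trace or accepts a word that conflicts with one.

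```
Infer_w(V, ℓ, S) {
  T ← empty table
  loop {
    H ← automaton of T;  t ← ⊥
    foreach diagram D from S of length ≤ ℓ and width ≤ w,
            by length and then lexicographically {
      if H(Parse(D)) = 0 { t ← Parse(D) }
      else               { t ← Search(H, Conf(word(D), ℓ)) }
      if t ≠ ⊥ { break }              // D is selected
    }
    if t = ⊥ { return K(H, ℓ) }
    T ← Refine(T, t)
  }
}
```

Figure 1: Pseudo-code for $\mathsf{Infer}_w$. All queries are answered by $f_S$.

**Theorem 14** *Fix a definable semantics and $w\ge1$. Let $P$ be any program of size $n$, and let $\ell\in\mathbb N\cup\{\infty\}$. Call a trace* relevant *if it has length at most $\ell$ and width at most $w$.*

1. *On every finite $S\subseteq\mathsf{Traces}(P)$, $\mathsf{Infer}_w$ runs in time polynomial in $V$, the size of $S$, and $\ell$ if it is finite. Its output reproduces every relevant trace in $S$.*
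2. *There is a finite $C\subseteq\mathsf{Traces}(P)$ such that all finite $S$ with $C\subseteq S\subseteq\mathsf{Traces}(P)$ yield the same controller, which reproduces every relevant trace of $P$. For finite $\ell$, the total length of $C$ is at most $\kappa n^{O(w)}\ell^2$. The constant in the exponent depends only on the semantics.*

*Hence the programs whose traces all have width at most $w$ are efficiently learnable. With $\ell=\infty$, $\mathsf{Infer}_w$ identifies an extension of each of them in the limit.*

**Proof** (1) Every term passed to $\mathsf{Refine}$ is a counterexample for $f_S$. If it comes from $\mathsf{Parse}$, then $H(t)=0$ and $f_S(t)=1$. If it comes from $\mathsf{Search}$, then $H(t)=1$ and its word conflicts with that of a trace of $P$. Lemma 13 then gives $f_S(t)=0$.

The number of refinements is therefore at most the rank of $f_S$, which is polynomial by Theorem 10. Each round takes polynomial time by Lemmas 8, 11 and 12, provided that queries can be answered efficiently. To answer a query, count the atoms of the term without unfolding shared subterms. If the count exceeds the length of every trace in $S$, answer 0. Otherwise unfold the term, number its atoms along the control path, and compare it with the sample diagrams. On termination, Lemma 13 applies to every relevant trace in $S$.

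(2) Consider the *ideal run* of the algorithm on the possibly infinite set $\mathsf{Traces}(P)$, with queries answered by $f_P$. It is well defined, because there are finitely many diagrams of each length. Each round either selects a first diagram or selects none and returns.

As in (1), each selection yields a counterexample. By Theorem 10, the ideal run makes at most $R=\kappa n^{(e+1)w}$ refinements. Its last round selects no diagram, so its controller reproduces every relevant trace of $P$.

Let $C$ contain one trace for each diagram selected in the ideal run, and one trace witnessing each query that is answered 1. This set is finite. Suppose that $C\subseteq S\subseteq\mathsf{Traces}(P)$. We show by induction that the run on $S$ makes the same queries and selections as the ideal run.

- If the ideal answer to a query is 1, its witness lies in $C$, so $f_S$ answers 1.
- If the ideal answer is 0, then $f_S$ answers 0, because $S\subseteq\mathsf{Traces}(P)$.
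- The diagram $D$ selected by the ideal run occurs in $S$, and no earlier diagram from $S$ can be selected. The term $t$ depends only on $H$, $D$ and $\ell$.
- If the ideal run selects no diagram, neither does the run on $S$.

Both runs thus return the same controller.

Finally, let $\ell$ be finite. Every counterexample has at most $\ell$ atoms. By Lemma 11, every query has at most $(R+1)\ell$ atoms. With $A\le\kappa V^{O(1)}$ atoms in the signature, a round makes at most $\kappa(RA+R^3+R\ell)$ queries. Summing over the rounds and adding the selected traces gives total length $\kappa n^{O(w)}\ell^2$. ■

When the target is opaque code that can be executed, no helpful sample is needed.

**Corollary 15** *Fix a definable storage type and $w$. Suppose that a learner can run the target on a chosen input for a chosen number of steps, observing its commands and whether it terminates. On any sequence of traces of length at most $\ell$ and width at most $w$, the learner can maintain a controller that fails on at most $\kappa n^{O(w)}$ of them. Each update takes time polynomial in $n$ and $\ell$.*

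**Proof** A diagram determines its only possible input, since each cell must hold the value seen at its first visit. One bounded run therefore answers a query to $f_P$. By Lemma 13, each failure yields a counterexample through $\mathsf{Parse}$ or $\mathsf{Search}$. Theorem 10 bounds the number of refinements, and Lemma 11 bounds the sizes of the queries. ■

## 6. Lower Bounds

The first two lower bounds use a standard assumption, the existence of pseudorandom generators of polynomial stretch in $\mathrm{NC}^0$ (see Ishai et al., 2008; Jain et al., 2021).

**Assumption 16** *There are constants $k$ and $\varepsilon>0$ and maps $G:\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\varepsilon}\rceil}$, one for each $N$, in which every output bit depends on at most $k$ input bits. No polynomial-size circuit family distinguishes $G(z)$, for uniform $z$, from a uniform string with non-negligible advantage.*

### 6.1. A Hard Function with Small Memory

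Composing such maps a constant number of times gives output length $N^2$, with a larger constant $k$. Split the output into $N$ blocks $G^1(z),\dots,G^N(z)$ of $N$ bits each. For a constant $d$ and $x\in[N]^d$, let $F_z(x)$ be the first bit of
$$G^{x_1}(G^{x_2}(\cdots G^{x_d}(z)\cdots)).$$
This is the tree construction of Goldreich et al. (1986), with arity $N$ and constant depth. In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide factors independent of $N$.

**Lemma 17** *Under Assumption 16, the full table of $F_z$, for uniform $z$, is indistinguishable from a uniform table by polynomial-size circuits. Moreover, for fixed $z$, the value $F_z(x)$ can be computed with $O(N)$ memory states by reading $x_1,\dots,x_d$ cyclically, with $L=dk^d$ reads in total.*

**Proof** The table is generated by a tree with $1+N+\dots+N^{d-1}$ applications of $G$. Replace their outputs by uniform strings one at a time, from the root downwards. Each replacement concerns an application whose seed is uniform and used nowhere else, so it changes acceptance probabilities negligibly. There are polynomially many replacements.

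For the second claim, bit $i$ of $G^a(z')$ is a predicate of $k$ bits of $z'$. The predicate and the positions of those bits are determined by $(a,i)$. Unfolding $F_z(x)$ thus gives a $k$-ary tree of depth $d$, with predicates at the inner nodes and bits of $z$ at the leaves. One pass over $x_1,\dots,x_d$ follows one root-to-leaf path while remembering a single index in $[N]$. Record the predicates on the path and the bit at its leaf. After $k^d$ passes these records determine $F_z(x)$, and together they occupy $O(1)$ bits. ■

**Lemma 18** *Fix a storage type and constants $d,m$. For each $N$, fix $V\le N^2$ and distinct, polynomial-time computable executions $\tau(x,b)$ of length $m$, for $x\in[N]^d$ and $b\in\{0,1\}$, whose input stores do not depend on $b$. Suppose that, for each $z$, a program $P_z$ has exactly the traces $\tau(x,F_z(x))$. Under Assumption 16, for every polynomial-time learner and all large $N$, some $P_z$ has no characteristic sample for horizon $m$ with at most $N^d/4$ traces.*

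**Proof** Suppose that, for infinitely many $N$, every $P_z$ has such a sample. Given a table $T:[N]^d\to\{0,1\}$, choose $x$ uniformly. Run the learner, within its time bound, on $\{\tau(x',T(x')):x'\ne x\}$. Accept if the resulting controller reproduces $\tau(x,T(x))$.

If $T=F_z$, the omitted trace lies outside the characteristic sample with probability at least $3/4$, and then we accept. If $T$ is uniform, the controller is independent of $T(x)$. It reproduces at most one of $\tau(x,0)$ and $\tau(x,1)$, so we accept with probability at most $1/2$. This contradicts Lemma 17. ■

### 6.2. Storage of Unbounded Width

We must make a program read the same $d$ values repeatedly, using only the access patterns that the storage type happens to allow. The *incidence graph* $I$ of a legal move sequence has its steps and its visited cells as vertices. It joins consecutive steps, and joins each step to its cell.

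**Lemma 19** *Suppose that a storage type has feasible diagrams of unbounded width. For all $L\ge d\ge1$, there are a legal move sequence, vertex sets $X_1,\dots,X_d$ of its incidence graph, and steps $t_1<\dots<t_L$ such that:*

1. *each $X_j$ induces a connected subgraph;*
2. *no vertex belongs to more than two of the sets; and*
3. *the cell of step $t_h$ belongs to $X_j$ whenever $h\equiv j\pmod d$.*

**Proof** We first show that the incidence graphs have unbounded treewidth. Suppose that $I$ has a tree decomposition with bags of size at most $b$. Make the tree binary, and assign each step to a leaf of its own whose bag contains it. Consider a node with bag $\beta$, and let $X$ be the set of steps assigned below it. Every path in $I$ from $X$ to a step outside $X$ meets $\beta$.

It follows that at most $2b$ control edges cross the boundary of $X$. Also, at most $b$ cells are visited both inside and outside $X$, since distinct such cells give disjoint step–cell–step paths. The data edges of one cell span disjoint sets of control edges, and each crossing data edge spans a crossing control edge. Each of these cells therefore contributes at most $2b$ crossing data edges. The diagram has width at most $2b+2b^2$, which proves the claim.

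Graphs of sufficiently large treewidth contain any prescribed grid as a minor (Robertson and Seymour, 1986). Choose an incidence graph with a $2L\times2L$ grid minor, and group its branch sets into an $L\times L$ array of $2\times2$ blocks. Each block contains a cycle. Since the steps alone form a path, each block contains a cell.

Let $Y_h$ be the union of the blocks in row $h$ or column $h$, and choose a cell $o_h$ in block $(h,h)$. The sets $Y_h$ are connected and intersect pairwise, and each vertex lies in at most two of them. The cells $o_h$ are distinct. Renumber the pairs $(Y_h,o_h)$ so that the first visits $t_h$ to the cells $o_h$ increase. Let $X_j$ be the union of the $Y_h$ with $h\equiv j\pmod d$. ■

**Theorem 20 (Dichotomy)** *Under Assumption 16, the class of all programs over a definable storage type is efficiently learnable if and only if the feasible diagrams of the type have bounded width, or equivalently bounded treewidth. The "if" direction is unconditional. The "only if" direction holds for every storage type, definable or not, and already for loop-free programs.*

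**Proof** Theorem 14 gives the "if" direction. For the converse, suppose that width is unbounded. Fix $d$, and apply Lemma 19 with $L=dk^d$. The resulting move sequence has a length $m$ that is independent of $N$.

Take $V=N^2$, and regard the value of a cell as two *slots* in $[N]$. Assign one slot of a cell to each $j$ for which the cell belongs to $X_j$. For $x\in[N]^d$, let $s_x$ be the input that holds $x_j$ in every slot assigned to $j$, and 1 in every unassigned slot.

The program $P_z$ makes the $m$ moves in order. Its location holds the step number, the memory of Lemma 17, and a register for each $j$. At each step it does the following.

1. It gets stuck unless the unassigned slots of the current cell hold 1.
2. For each $j$, it empties register $j$ if the step is not in $X_j$. If both the step and its cell are in $X_j$, it loads the slot assigned to $j$ into register $j$. It gets stuck if that register already held a different value.
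3. At step $t_h$, it supplies the slot assigned to $j\equiv h\pmod d$ to the computation of Lemma 17.
4. It writes back the value that it read. The last step is an exception: there it writes one of two fixed values, encoding the computed bit.

At most two registers are nonempty at a time, and the step number determines which. Hence $P_z$ is loop-free and has size $O(N^3)$.

The program terminates on every $s_x$ and writes $F_z(x)$. Conversely, suppose that it terminates. Any two cells of $X_j$ are joined by a simple path inside $X_j$. Successive cells on that path are attached to an interval of steps contained in $X_j$, and register $j$ is not emptied during that interval. Their slots for $j$ are therefore equal, and the input is some $s_x$.

Thus the traces of $P_z$ have the form required by Lemma 18. An efficient learner would give characteristic samples with at most $(n+m)^c=O(N^{3c})$ traces, for a constant $c$ that depends only on the learner. Choosing $d>3c$ contradicts Lemma 18. ■

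**Theorem 21** *Under Assumption 16, fix $w\ge4$ and any polynomial-time learner. There are a constant $m$ and Turing-tape programs of arbitrarily large size $n$, all of whose traces have length $m$ and width at most $w$, for which every characteristic sample for horizon $m$ contains $\Omega(n^{w-1})$ traces.*

**Proof** Take $d=w-1$ and $V=N$. The program sweeps back and forth over $d$ cells holding $x_1,\dots,x_d$, leaving them unchanged. It computes $F_z(x)$ during $k^d$ rightward sweeps and writes the result in its last step. Its size is $O(N)$.

An initial segment of steps has at most $d+1$ boundary edges, and a single step has at most four. Adding the steps in time order therefore gives width at most $w$. Now apply Lemma 18. ■

### 6.3. Program Automata as Output

By Theorem 14, the programs over the storage type of Example 1 are efficiently learnable. The freedom to return a controller is essential to this.

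**Theorem 22** *Unless P = NP, no learner that outputs explicitly listed program automata satisfies Definition 6 for all programs with an input stream and one stack.*

**Proof** For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor $N^{1-\varepsilon}$ (Zuckerman, 2007). We obtain such an approximation from the learner.

Fix a constant $h$, to be chosen below. Let $\Gamma$ be a graph on $[N]$, with $N\ge h$ and chromatic number $\chi$, and take $V=N$. Let $S_\Gamma$ consist of the following executions of length $3h+2$, one for each $x\in[N]^h$, $i\in[h]$, and vertex $u$ equal or adjacent to $x_i$:

1. Read $x_1,\dots,x_h$ from the stream, copying each into a new stack cell that initially holds 1.
2. Read $i$ and then $u$, and overwrite $u$ with a bit that tells whether $u=x_i$.
3. Pop and read $x_h,\dots,x_1$, and finish with the move `next`.

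All other writes restore the value read. The set $S_\Gamma$ is computable in polynomial time.

Some program with $O(\chi^hN)$ locations has exactly these traces. During the first phase it remembers the colors of $x_1,\dots,x_h$ in an optimal coloring. It writes whether $u$ has the color of $x_i$. It then remembers $(i,u)$ and, on popping $x_i$, gets stuck unless $u$ is equal or adjacent to $x_i$.

Suppose that $\chi\le N^{1/h}$, so that this program has size $O(N^2)$. With horizon $3h+2$, the learner's output $P'$ on $S_\Gamma$ equals its output on a characteristic sample. By the bounds on data and time, $P'$ has $M=O(N^c)$ locations, where the integer $c\ge1$ depends only on the learner. Choose $h=4c$.

Let $q(x)$ be the location of $P'$ after the first phase. If $q(x)=q(x')$, then $x_i$ and $x'_i$ are nonadjacent for every $i$. Otherwise the continuation $(i,u=x_i)$ would be valid for both tuples and would require different bits, although $P'$ starts it in the same location and sees the same views.

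For any nonempty $U\subseteq[N]$, at least $|U|^h/M$ tuples of $U^h$ share a location. One of the $h$ projections of this set of tuples is an independent subset of $U$ of size at least $|U|/M^{1/h}$. It can be found in polynomial time. Repeatedly removing such sets colors $\Gamma$ with at most
$$M^{1/h}\ln N+1=O(N^{1/4}\log N)$$
colors.

On an arbitrary graph, run the learner and apply this procedure if its output reproduces $S_\Gamma$. Otherwise use $N$ colors. If $\chi\le N^{1/h}$, the bound above applies. If $\chi>N^{1/h}$, every coloring is within a factor $N^{1-1/h}$ of optimal. For large $N$, we obtain an $N^{1-1/h}$-approximation in both cases. ■

## 7. Related Work

We compare our results with earlier work in four areas.

**Learning Programs from Traces.** We take the model and the extension criterion from Manevich and Shoham (2018). Identification of extensions of partial functions, and identification by enumeration, already appear in Blum and Blum (1975). Manevich and Shoham restrict control flow, while we restrict data flow. Our result does not subsume theirs: their bubble sort benchmark has unbounded width, and their `gcd` benchmark uses unbounded arithmetic.

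Papazov and Flammarion (2025) identify machines in the limit from observed trajectories. They rule out characteristic sets of polynomial total length when the input source can be restricted arbitrarily. Papazov et al. (2026) pursue gradient-based methods for the same setting. Theorems 20 and 21 show a different obstacle. All valid inputs are available and all traces have constant length, yet efficient learners need too many traces.

**Automata Learning.** Section 4.1 belongs to the line of query learners that starts with Angluin (1987) and reaches multiplicity tree automata in Habrard and Oncina (2006) and Marušić and Worrell (2015). Labai and Makowsky (2016) use finite-rank connection matrices to learn graph parameters from queries. Replaying a query learner on a sample is an established technique (Goldman and Mathias, 1996; Bohn and Löding, 2021). Our replay has no negative examples. It takes negative answers from absence, and negative counterexamples from conflicts. Berthon et al. (2021) learn partial transducers with queries and a given regular bound on the domain. Garhewal et al. (2020) use observed data flow to speed up active learning of register automata.

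**Treewidth and Storage.** Madhusudan and Parlato (2011) represent runs with auxiliary storage as MSO-definable graphs, and derive decidability of emptiness from bounded treewidth. Engelfriet and Vogler (2020) study storage types defined in MSO. Our diagrams follow this approach, and Theorem 20 shows that the same parameter governs learning. The use of excluded grids to prove that bounded treewidth is necessary for tractability follows the pattern of Grohe (2007).

**Hardness of Learning.** Repeating an input so that a small automaton can simulate a larger computation is due to Pitt and Warmuth (1990). It underlies the cryptographic hardness result of Kearns and Valiant (1994). Angluin and Kharitonov (1995) make queries useless by having the target reject inputs that a learner could fabricate. Applebaum and Raykov (2016) build pseudorandom functions from local generators. Section 6.2 combines these ideas inside an arbitrary access pattern of large width. Theorem 22 is related to the inapproximability of minimum consistent automata (Pitt and Warmuth, 1993), and to the use of graph products for that problem by Chalermsook et al. (2014).
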